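# Dimension-Free Membership Inference Privacy: Decoys Are Exactly Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

A model trained on a random half of a sensitive dataset can reveal which records were used. Membership inference privacy (MIP) limits the accuracy of any such attack to $1/2+\eta$. Izzo, Yoon, Arik and Zou, who introduced MIP, asked how little noise must be added to the model when its distribution over random training sets is known. Existing bounds use a moment or the covariance of this distribution, and they can lose polynomial factors in the dimension. In this work, we allow the noise to depend on the whole distribution and determine the worst-case answer exactly. A sum of retrained "decoy" models gives $\eta$-MIP in every dimension, with variance $v(\eta)\le 1/(2\pi\eta^2)$ times that of the model. We prove that the explicit function $v$ cannot be improved at any $\eta$. For other norms, the optimal dimension-free noise level is $\eta^{-2/p+o(1)}$, where $p$ is the supremal Rademacher type of the space. Higher moments of the model do not affect this rate.

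## 1 Introduction

Adding noise is the standard way to protect the output of a learning algorithm. Differential privacy calibrates the noise to the largest possible effect of one record. Izzo et al. (2022) showed that for the weaker goal of MIP, it suffices to control the typical fluctuation of the output $\theta\in\mathbb R^d$ over random training sets. If $\mathbb E\|\theta-\mathbb E\theta\|^M\le\sigma^M$, they obtain $\eta$-MIP from noise with density proportional to $\exp(-\|x\|/(c\sigma))$, where $c=(7.5/\eta)^{1+2/M}$. This noise has expected norm $dc\sigma$.

Their result is motivated by a more general question: given the distribution that the random split induces on $\theta$, what is the least noise that guarantees MIP? The best general answer we know of comes from PAC privacy (Xiao and Devadas, 2023). It uses Gaussian noise of total variance about $(\operatorname{tr}\Sigma^{1/2})^2/(4\eta^2)$, where $\Sigma$ is the covariance of $\theta$. The numerator can be $d$ times the variance of $\theta$.

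In this paper, the noise may be tailored in any way to the algorithm and the dataset. A lower bound must then defeat every noise distribution on one fixed example that the designer knows completely. Our contributions are the following.

- We show that decoy noise of covariance $v(\eta)\Sigma$ always gives $\eta$-MIP. This improves on the Gaussian bound for every $\Sigma\ne0$ and every $\eta$. On an explicit example, all log-concave noise is worse by a factor $\Omega(d/\log^2d)$.
- Our main result is that $v(\eta)$ is exactly optimal. The lower bound holds even when the noise carries a small linear number of bits about the training split.
- We find the optimal exponent of $\eta$ in every separable infinite-dimensional Banach space. In $\ell_p$, the optimal noise level is $\Theta_p(\sigma\eta^{-2/\min\{p,2\}})$ for every moment order $M\ge1$.
- We show that for general norms, noise of size $\Omega(\sigma/\eta^2)$ is already necessary with bounded outputs, $O(\eta^{-2})$ records and dimension polynomial in $1/\eta$.

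## 2 Related Work

**Noise for MIP.** The bound quoted above is Theorem 7 in the arXiv version of Izzo et al. (2022). Corollary 8 of that version states a dimension-free guarantee for weighted $\ell_M$ norms. However, it draws the radius of the noise from a Laplace distribution, whereas the density in their theorem requires a Gamma distribution of shape $d$.

The corollary fails for large $d$. Take $M=2$ and $\theta=\pm(1,\dots,1)$, with the sign given by one record's membership. The average coordinate of the prescribed noise has variance $O_\eta(1/d)$, so the average coordinate of the release reveals the sign. Our Theorem 5 supplies a valid dimension-free guarantee for these norms.

**PAC Privacy.** Gaussian noise of total variance $(\operatorname{tr}\Sigma^{1/2})^2/(2\beta)$ limits the mutual information between the training set and the release to $\beta$ (Xiao and Devadas, 2023; Sridhar et al., 2025). This gives $\eta$-MIP when $\beta$ is the KL divergence of $\mathrm{Bernoulli}(1/2+\eta)$ from $\mathrm{Bernoulli}(1/2)$. Zhu et al. (2026) extend this calibration to adaptive queries. Zhang and Vorobeychik (2025) search over non-Gaussian noise by bilevel optimization. These works control information, which is a stronger requirement than MIP. Our comparisons concern only membership inference.

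**Hiding Among Copies.** Dembo, Kagan and Shepp (2001) proved that the maximal correlation between one i.i.d. summand and a sum of $r$ of them is $r^{-1/2}$. This is the closest precursor of Theorem 4, which is an elementary $L_1$ analogue of their bound. Hiding a message among independent copies is also central to the shuffle model (Balle et al., 2019; Feldman et al., 2021), where Poisson numbers of dummy messages have been used (Ghazi et al., 2020). Our main contribution is to show that no other noise does better in the worst case.

**Lower Bounds.** Geng and Viswanath (2016) bound the additive noise needed for $(0,\delta)$-differential privacy, where one noise distribution must hide every small shift. Tracing attacks (Bun et al., 2014; Dwork et al., 2015) exploit accurate estimates of an unknown population. We borrow from them the use of a correlation averaged over targets. In our setting the population is known, and the noise only has to hide the shifts that the given algorithm produces.

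## 3 Tailored Noise

Short proofs appear in the text. The others are sketched there and given in full in Appendix A.

### 3.1 Notation

The dataset $\mathcal D$ has $n$ distinct records, with $n$ even. We encode a training set of size $n/2$ by its membership vector in
$$\mathbb D=\Big\{t\in\{\pm1\}^n:\ \sum_i t_i=0\Big\}.$$
The actual training set $s$ is uniform on $\mathbb D$. An *instance* is a dataset together with a possibly randomized algorithm $\mathcal A$ taking values in a finite-dimensional normed space. We write $\theta=\mathcal A(s)$ and
$$\sigma_M=(\mathbb E\|\theta-\mathbb E\theta\|^M)^{1/M},\qquad M\ge1.$$
We always assume $\sigma_1<\infty$. For $u,t\in\mathbb R^n$, let $\langle u,t\rangle_n=\frac1n\sum_iu_it_i$. An inner product without a subscript is not normalized. Logarithms are natural.

### 3.2 Definitions

**Definition 1.** A release $Y$ is *$\eta$-MIP* if, for every $i$, no attacker who sees $Y$ guesses $s_i$ with probability above $1/2+\eta$. An *$\eta$-noise* for an instance is a random vector $X$, independent of $(s,\theta)$, such that $\theta+X$ is $\eta$-MIP. The law of $X$ may depend arbitrarily on the instance.

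An attacker who guesses $+1$ with probability $(1+g(Y))/2$ has accuracy $\frac12+\frac12\mathbb E[s_ig(Y)]$. Thus $\eta$-MIP is equivalent to
$$\mathbb E[s_i\,g(Y)]\le2\eta\quad\text{for all }i\text{ and all measurable }g\text{ with }|g|\le1.\tag{1}$$
Averaging over $i$, every possibly randomized attack $g$ with values in $[-1,1]^n$ must satisfy
$$\mathbb E\langle s,g(Y)\rangle_n\le2\eta.\tag{2}$$
We call $\langle s,g(Y)\rangle_n$ the *score* of the attack.

Our lower bounds are built on one example.

**Definition 2 (One-hot instance).** Let $d=|\mathbb D|/2$, and assign one coordinate of $\mathbb R^d$ to each pair $\{t,-t\}$. Let $e(t)$ be the basis vector of that coordinate for one member of the pair, and let $e(-t)=-e(t)$. The *one-hot instance* is $\theta=e(s)$.

Here $\mathbb E\theta=0$ and $\|\theta\|_p=1$. Hence $\sigma_M=1$ for every $M$ in every $\ell_p$ norm. Note also that $d\ge2^{n/2-1}$.

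### 3.3 The Tradeoff Curve

For independent uniform signs $\varepsilon_j$, let $a_r=\frac1r\mathbb E|\varepsilon_1+\dots+\varepsilon_r|$. The standard formula for the mean absolute value of a simple random walk gives
$$a_1=1,\qquad a_{2j}=a_{2j+1}=4^{-j}\binom{2j}{j}.$$
In particular, $a_r$ is nonincreasing. Let $\varphi:[0,\infty)\to(0,1/2]$ be the piecewise linear function with nodes
$$\varphi(m)=a_{m+1}/2,\qquad m\in\{0,1,3,5,7,\dots\}.$$

**Proposition 3.** *The function $\varphi$ is convex and strictly decreases to $0$, and $a_{m+1}\ge2\varphi(m)$ for every integer $m\ge0$. Its inverse $v=\varphi^{-1}$ satisfies*
$$v(\eta)\le\frac1{2\pi\eta^2},\qquad \lim_{\eta\to0}2\pi\eta^2v(\eta)=1.$$

## 4 Guaranteeing MIP via Decoys

The mechanism reruns the base algorithm on fresh splits and adds the centered results.

> **Algorithm 1: MIP via decoys**
>
> **Require:** dataset $\mathcal D$, algorithm $\mathcal A$, output $\theta=\mathcal A(s)$, level $\eta\in(0,1/2]$.
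>
> 1. Draw $m$ from two consecutive nodes of $\varphi$ so that $\mathbb Em=v(\eta)$.
> 2. Draw independent uniform splits $s^1,\dots,s^m$ of $\mathcal D$.
> 3. Compute $\theta^j=\mathcal A(s^j)$, with fresh randomness for each $j$.
> 4. **Return** $\theta+X$, where $X=\sum_{j=1}^m(\theta^j-\mathbb E\theta)$.

**Theorem 4.** *The vector $X$ in Algorithm 1 is a centered $\eta$-noise. In every norm, $\mathbb E\|X\|\le v(\eta)\sigma_1$. If $\theta$ has covariance $\Sigma$, then $X$ has covariance $v(\eta)\Sigma$.*

*Proof.* Condition on $m$ and put $(s^0,\theta^0)=(s,\theta)$. The pairs $(s^j,\theta^j)$, $0\le j\le m$, are i.i.d., and the release $Y$ is a symmetric function of them. For $|g|\le1$, it follows that
$$\mathbb E[s_i^0g(Y)\mid m]=\mathbb E\Big[g(Y)\,\frac1{m+1}\sum_{j=0}^ms_i^j\ \Big|\ m\Big]\le a_{m+1}=2\varphi(m).$$
Since $\varphi$ is linear between consecutive nodes, $\mathbb E\varphi(m)=\eta$. This proves (1). The norm bound follows from the triangle inequality, and the covariance formula follows from independence. ∎

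The privacy proof remains valid if $\mathbb E\theta$ is replaced by any independent estimate. Using the average of $B$ further runs adds $\mathbb E[m^2]\Sigma/B$ to the covariance. Thus $O(\eta^{-2})$ black-box runs give an exact privacy guarantee with covariance $O(\eta^{-2})\Sigma$.

To treat other norms, recall the *Rademacher type constant* of a normed space $E$. For $1\le p\le2$, $T_p(E)$ is the least $T$ such that
$$\mathbb E\Big\|\sum_j\varepsilon_jx_j\Big\|^p\le T^p\sum_j\|x_j\|^p$$
for all finite families $x_j\in E$. Every space has $T_1=1$. It is standard that $T_p(\ell_p)=1$ for $p\le2$ and that $T_2(\ell_q)\le\sqrt{q-1}$ for $q\ge2$.

**Theorem 5.** *Let $1\le p\le2$. Every instance with values in $E$ has a symmetric $\eta$-noise with*
$$(\mathbb E\|X\|^p)^{1/p}\le T_p(E)\,\sigma_1\,\eta^{-2/p}.$$

*Proof sketch.* Draw the decoys from a Poisson process, and thin out those that lie far from $\mathbb E\theta$. Distant outputs are rare, so protecting them less costs little on average. The thinning gives the noise a bounded $p$-th moment even when $\theta$ has only a first moment. ∎

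The weighted norm of Izzo et al. is isometric to $\ell_M^d$ and is normalized so that $\sigma_M\le1$. In that norm, Theorem 5 gives noise of size $\sqrt{M-1}/\eta$ in every dimension.

**How Much Do Decoys Save?** Gaussian noise and the noise of Izzo et al.'s theorem are both log-concave. No tuning within this class removes the dependence on the dimension.

**Proposition 6.** *For the one-hot instance, every log-concave $\frac14$-noise satisfies*
$$\mathbb E\|X\|_2^2\ge\frac{d}{40\,(1+\log(10d))^2}.$$
*A single decoy is a $\frac14$-noise with $\|X\|_2=1$.*

*Proof sketch.* Below this variance, most coordinates of a log-concave vector are simultaneously smaller than $1/2$. The coordinate occupied by $\theta$ then stands out. ∎

## 5 Lower Bounds for Arbitrary Noise

### 5.1 The Exact Tradeoff

Our main theorem does not require the perturbation to be independent of the split. It only limits their mutual information $I(X;s)$.

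**Theorem 7.** *Fix $1\le p<\infty$, $V\ge0$ and $0<\eta<\varphi(V)$. There are $c>0$ and $n_0$ such that the following holds for the one-hot instance with any even $n\ge n_0$. If $X$ is jointly distributed with $s$ and*
$$\mathbb E\|X\|_p^p\le V,\qquad I(X;s)\le cn,$$
*then $\theta+X$ is not $\eta$-MIP.*

*Proof sketch.* The large coordinates of the release give a list of candidate training sets. The list contains $s$, and each false candidate costs almost one unit of $\|X\|_p^p$.

A majority vote over the list can fail, because the designer may use identical votes on most records to overwhelm $s$. The attacker therefore discards every candidate that is correlated with some coordinatewise product of the others. The true split survives this test. The survivors behave like independent sign vectors, so a majority vote over them does essentially as well as it would against independent decoys. Convexity of $\varphi$ handles the random length of the list. ∎

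The linear order of the information bound cannot be improved. The perturbation $X=-\theta$ gives $0$-MIP with $\|X\|_p=1$ and $I(X;s)\le n\log2$.

**Corollary 8.** *Let $0<\eta\le1/2$ and $M\ge1$. In each statement below, the smallest valid constant is exactly $C=v(\eta)$.*

1. *Every Euclidean instance has an $\eta$-noise with $\mathbb E\|X\|_2^2\le C\sigma_2^2$.*
2. *Every instance in every norm has an $\eta$-noise with $\mathbb E\|X\|\le C\sigma_M$.*

*Proof.* Theorem 4 gives both statements with $C=v(\eta)$. If $0\le C<v(\eta)$, then $\eta<\varphi(C)$. Theorem 7 with $p=2$ refutes the first statement, and with $p=1$ it refutes the second. ∎

### 5.2 The Optimal Rate in Each Norm

The proof of Theorem 7 needs a very large dataset. A different attack gives the right order with only $\eta^{-2}$ records. It also bounds the median size of the noise.

**Theorem 9.** *Let $0<\eta\le1/60$ and let $n\ge\eta^{-2}$ be even. With probability at least $1/2$, any $\eta$-noise for the one-hot instance has at least $(60\eta)^{-2}$ coordinates of magnitude at least $1/2$. On that event,*
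$$\|X\|_p\ge\tfrac12(60\eta)^{-2/p}\qquad\text{for all }1\le p<\infty.$$

*Proof sketch.* Given a list of at most $m+1$ candidates, the attacker uses ridge regression over $[-1,1]^n$ to seek correlation $1/(2\sqrt m)$ with each of them. The false candidates may be impossible to fit. However, the true split is independent of them, so it can be partly fitted at little cost. A leave-one-out comparison shows that the expected score is $\Omega(m^{-1/2})$. ∎

For a separable Banach space $E$, define
$$N_{E,M}(\eta)=\sup_{\text{instances in }E\text{ with }\sigma_M\le1}\ \ \inf_{\eta\text{-noises }X\text{ in }E}\mathbb E\|X\|.$$
The noise is allowed to leave the subspace spanned by the outputs. Let $p_E=\sup\{p\in[1,2]:T_p(E)<\infty\}$.

**Theorem 10.** *Let $E$ be a separable infinite-dimensional Banach space and let $M\ge1$. For $\eta\le1/60$,*
$$N_{E,M}(\eta)\ge\tfrac1{16}(60\eta)^{-2/p_E}.$$
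*Moreover,*
$$\lim_{\eta\to0}\frac{\log N_{E,M}(\eta)}{\log(1/\eta)}=\frac2{p_E}.$$
*If $T_{p_E}(E)<\infty$, then $N_{E,M}(\eta)=\Theta_E(\eta^{-2/p_E})$.*

*Proof sketch.* The Maurey–Pisier theorem embeds the one-hot instance in $E$. A nearest-point map then reduces arbitrary noise in $E$ to the setting of Theorem 9. ∎

For example, the rate is $\eta^{-2/p}$ in $\ell_p$ for $1\le p\le2$, and $\eta^{-1}$ for $2\le p<\infty$. In the maximum norm it returns to $\eta^{-2}$.

### 5.3 Polynomial Dimension

The dimension of the one-hot instance is exponential in $n$. The quadratic lower bound for general norms does not depend on this.

**Theorem 11.** *For all sufficiently small $\eta$, there are a normed space of dimension $O(\eta^{-8})$ and an instance with $O(\eta^{-2})$ records such that $\mathbb E\theta=0$, $\|\theta\|\le1$, and every $\eta$-noise satisfies*
$$\mathbb P(\|X\|\ge c\eta^{-2})\ge1/2.$$
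*Here $c>0$ is an absolute constant.*

*Proof sketch.* Replace the basis vectors by nearly orthogonal vectors, and take their symmetric convex hull as the unit ball. A random threshold extracts a list to which the ridge attack applies. ∎

Polynomial dimension is necessary. By John's theorem, $T_2(E)\le\sqrt d$ in dimension $d$, so Theorem 5 shows that any such example has $d=\Omega(\eta^{-2})$.

## 6 Numerical Comparison

The table evaluates the closed-form expressions for $\mathbb E\|X\|_2^2$. For Izzo et al. we use $M=2$ and their improved constant $6.16$.

| Attacker accuracy | Izzo et al. | Gaussian PAC noise | Decoys |
|---|---|---|---|
| 75% | $3.7\cdot10^5\,d(d+1)\operatorname{tr}\Sigma$ | $3.8\,(\operatorname{tr}\Sigma^{1/2})^2$ | $\operatorname{tr}\Sigma$ |
| 60% | $1.4\cdot10^7\,d(d+1)\operatorname{tr}\Sigma$ | $24.8\,(\operatorname{tr}\Sigma^{1/2})^2$ | $14.4\operatorname{tr}\Sigma$ |
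| 55% | $2.3\cdot10^8\,d(d+1)\operatorname{tr}\Sigma$ | $99.8\,(\operatorname{tr}\Sigma^{1/2})^2$ | $62.2\operatorname{tr}\Sigma$ |

Decoys improve on the Gaussian formula at every level, because $\beta\le4\eta^2\log2<\pi\eta^2$ and $\operatorname{tr}\Sigma\le(\operatorname{tr}\Sigma^{1/2})^2$. For isotropic outputs, the two sides of the last inequality differ by a factor of $d$.

## 7 Discussion

When noise is tailored to the output distribution, its worst-case cost is bounded independently of the dimension. Decoys attain this cost exactly, both for Euclidean variance and for expected error over all norms. Within a given space, the exponent of $\eta$ is determined by Rademacher type.

**Limitations.** Our optimality statements are worst-case over instances, and a particular instance may need less noise. They also concern noise addition. A mechanism with access to all of $\mathcal D$ could discard $\theta$ and publish $\mathbb E\theta$, so some restriction of this kind is needed for a lower bound that grows with $1/\eta$.

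Decoys are trained on subsets of all of $\mathcal D$, including the holdout records. They protect membership in the training half, as MIP requires, but not membership in $\mathcal D$. On the one-hot instance they leave only a short list of possible training sets, so they also fail against an attacker who knows the membership of enough other records.

**Future Work.** The least dimension in which some norm forces noise $\Omega(\eta^{-2})$ lies between the orders $\eta^{-2}$ and $\eta^{-8}$. We have not determined it. It would also be useful to know whether the exact constant in Theorem 7 is approached with polynomially many records.

## References

- B. Balle, J. Bell, A. Gascón and K. Nissim. The privacy blanket of the shuffle model. *CRYPTO*, 2019.
- M. Bun, J. Ullman and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. *STOC*, 2014.
- A. Dembo, A. Kagan and L. A. Shepp. Remarks on the maximum correlation coefficient. *Bernoulli* 7, 2001.
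- C. Dwork, A. Smith, T. Steinke, J. Ullman and S. Vadhan. Robust traceability from trace amounts. *FOCS*, 2015.
- V. Feldman, A. McMillan and K. Talwar. Hiding among the clones. *FOCS*, 2021.
- Q. Geng and P. Viswanath. Optimal noise adding mechanisms for approximate differential privacy. *IEEE Trans. Inf. Theory* 62, 2016.
- B. Ghazi, R. Kumar, P. Manurangsi and R. Pagh. Private counting from anonymous messages. *ICML*, 2020.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA* 58, 1963.
- Z. Izzo, J. Yoon, S. O. Arik and J. Zou. Provable membership inference privacy. arXiv:2211.06582, 2022. Journal version in *TMLR*, 2024.
- J.-L. Krivine. Sous-espaces de dimension finie des espaces de Banach réticulés. *Ann. of Math.* 104, 1976.
- G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.
- L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms* 30, 2007.
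- B. Maurey and G. Pisier. Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach. *Studia Math.* 58, 1976.
- M. Sridhar, H. Xiao and S. Devadas. PAC-private algorithms. *IEEE S&P*, 2025.
- H. Xiao and S. Devadas. PAC privacy: Automatic privacy measurement and control of data processing. *CRYPTO*, 2023.
- T. Zhang and Y. Vorobeychik. Breaking the Gaussian barrier: Residual-PAC privacy for automatic privatization. arXiv:2506.06530, 2025.
- X. Zhu, M. Sridhar and S. Devadas. Private prediction via PAC privacy. arXiv:2601.14033, 2026.

## A Deferred Proofs

We use two facts about a uniform $s\in\mathbb D$. First, $\mathbb Es=0$ and $\mathbb E[s_is_j]=-1/(n-1)$ for $i\ne j$. Hence $\mathbb E[ss^\top]\preceq2I$, and
$$\mathbb E\langle s,y\rangle_n^2\le\frac2n\langle y,y\rangle_n\qquad(y\in\mathbb R^n).\tag{3}$$
Second, Hoeffding's (1963) inequality for sampling without replacement gives
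$$\mathbb P(|\langle s,w\rangle_n|>\gamma)\le2e^{-\gamma^2n/4}\qquad(w\in\{\pm1\}^n).\tag{4}$$

### Proof of Proposition 3

The slope of $\varphi$ is $-1/4$ on $[0,1]$. Since $a_{2j+2}=a_{2j}\frac{2j+1}{2j+2}$, the slope on $[2j-1,2j+1]$ is $-a_{2j}/(8j+8)$. These slopes are negative and increasing. The inequality $a_{m+1}\ge2\varphi(m)$ is an equality at the nodes. For $m=2j\ge2$, it follows from $a_{2j+1}=2\varphi(2j-1)$.

By Wallis' formula, $a_{2j}\le(\pi j)^{-1/2}$ and $a_{2j}\sim(\pi j)^{-1/2}$. The second relation gives the limits. For $x=2j-1+2y$ with $j\ge1$ and $0\le y\le1$,
$$x\varphi(x)^2\le\frac{x}{4\pi j}\Big(1-\frac y{2j+2}\Big)^2\le\frac{2j-1+2y}{4\pi j\,(1+y/(j+1))}\le\frac1{2\pi}.$$
The middle step uses $(1-z)^2(1+2z)\le1$ on $[0,1]$, and the last step is equivalent to $2y\le j+1$. For $x\in[0,1]$, we have $x(1/2-x/4)^2\le2/27<1/(2\pi)$. Substituting $x=v(\eta)$ finishes the proof. ∎

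### Proof of Theorem 5

We may assume $\sigma_1>0$. Let $P$ be the joint law of $\omega=(s,z)$, where $z=(\theta-\mathbb E\theta)/\sigma_1$. Thus $\mathbb E\|z\|=1$. Define
$$\lambda(\omega)=\frac1{2\eta^2(1+\|z\|)}.$$
Let $\Pi,\Pi'$ be independent Poisson processes with the finite intensity measure $\lambda\,dP$. Take them independent of the actual pair $\omega_0\sim P$, and set
$$X=\sigma_1\Big(\sum_{\omega\in\Pi}z(\omega)-\sum_{\omega\in\Pi'}z(\omega)\Big).$$

*Privacy.* The release is a function of $\Pi+\delta_{\omega_0}$ and $\Pi'$. The Mecke equation (Last and Penrose, 2017, Theorem 4.1) states that, for integrable $F$,
$$\mathbb E\sum_{\omega\in\Pi}F(\omega,\Pi)=\int\mathbb EF(\omega,\Pi+\delta_\omega)\,\lambda(\omega)\,dP(\omega).$$
Apply it conditionally on $\Pi'$. For $|g|\le1$, it gives
$$\mathbb E\big[s_i(\omega_0)\,g(\Pi+\delta_{\omega_0},\Pi')\big]=\mathbb E[g(\Pi,\Pi')Z],\qquad Z=\sum_{\omega\in\Pi}\frac{s_i(\omega)}{\lambda(\omega)}.$$
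The Poisson sum $Z$ has mean $\int s_i\,dP=0$ and variance $\int\lambda^{-1}dP=4\eta^2$. Therefore $\mathbb E|Z|\le2\eta$, which proves (1).

*Size.* The union of $\Pi$ and $\Pi'$ is a Poisson process of intensity $2\lambda\,dP$. Given this union, its points enter $X$ with independent uniform signs. Hence
$$\mathbb E\|X\|^p\le T_p(E)^p\sigma_1^p\int2\lambda\|z\|^p\,dP=\frac{T_p(E)^p\sigma_1^p}{\eta^2}\,\mathbb E\frac{\|z\|^p}{1+\|z\|}.$$
Since $\|z\|^{p-1}\le1+\|z\|$, the last expectation is at most $\mathbb E\|z\|=1$. ∎

### Proof of Proposition 6

The claim about one decoy follows from $\varphi(1)=1/4$. For the lower bound, we may center $X$, since this preserves privacy and does not increase its second moment.

Each coordinate $X_j$ is log-concave. A real log-concave variable $Z$ satisfies
$$\mathbb P\big(|Z|>\ell\sqrt{\mathbb EZ^2}\big)\le e^{1-\ell}\qquad(\ell>1)$$
(Lovász and Vempala, 2007). Put $\ell=1+\log(10d)$ and suppose that $\mathbb E\|X\|_2^2<d/(40\ell^2)$. Then the set
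$$J=\{j:\mathbb EX_j^2<1/(4\ell^2)\}$$
has at least $0.9d$ elements. By a union bound, with probability at least $0.9$ we have $|X_j|<1/2$ for all $j\in J$. The coordinate of $e(s)$ also lies in $J$ with probability at least $0.9$.

When both events occur, that coordinate is the only one in $J$ at which the release has magnitude above $1/2$. Its position and sign determine $s$. The attacker thus has accuracy at least $0.8>3/4$, a contradiction. ∎

### Proof of Theorem 7

For $B\subseteq\mathbb D$, let $w_B\in\{\pm1\}^n$ be the coordinatewise product of the members of $B$, with $w_\emptyset=(1,\dots,1)$. Fix $\gamma>0$. A member $t$ of a list $L\subseteq\mathbb D$ is *free* if
$$|\langle t,w_B\rangle_n|\le\gamma\qquad\text{for every }B\subseteq L\setminus\{t\}.$$
Let $F$ be the set of free members, and define
$$g_\gamma(L)_i=\operatorname{sign}\Big(\sum_{t\in F}t_i\Big),\qquad\operatorname{sign}(0)=0.$$

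**Lemma 12.** *If $t$ is free in $L$, then $\langle t,g_\gamma(L)\rangle_n\ge a_{|L|}-2^{|L|}\gamma$.*

*Proof.* On $\{\pm1\}^F$, consider the Fourier expansion
$$f(x)=x_t\operatorname{sign}\Big(\sum_{u\in F}x_u\Big)=\sum_{C\subseteq F}\hat f(C)\prod_{u\in C}x_u.$$
Every coefficient has magnitude at most $1$, and $\hat f(\emptyset)=a_{|F|}$ by symmetry. Evaluate at $x=(u_i)_{u\in F}$ and average over $i$. This gives
$$\langle t,g_\gamma(L)\rangle_n=a_{|F|}+\sum_{C\ne\emptyset}\hat f(C)\,\frac1n\sum_{i=1}^n\prod_{u\in C}u_i.$$
For nonempty $C$, choose any $u\in C$. The inner average equals $\langle u,w_{C\setminus\{u\}}\rangle_n$, which has magnitude at most $\gamma$ because $u$ is free. Finally, $a_{|F|}\ge a_{|L|}$. ∎

*Parameters.* Let $\delta=(\varphi(V)-\eta)/4$. Choose $\epsilon\in(0,1/2)$ and $K\ge1$ such that
$$\varphi\big(V/(1-\epsilon)^p\big)\ge\varphi(V)-\delta,\qquad V/K\le\delta.$$
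Put $m_0=\lfloor2^pK\rfloor$ and $\gamma=2^{-m_0-1}\delta$. None of these depends on $n$. For $y\in\mathbb R^d$, define
$$\Lambda(y)=\{t\in\mathbb D:\langle y,e(t)\rangle\ge1-\epsilon\}.$$
Each coordinate contributes at most one member, so
$$|\Lambda(y)|\le\|y\|_p^p/(1-\epsilon)^p.\tag{5}$$
The attack on $Y=e(s)+X$ is $g_\gamma(\Lambda(Y))$.

*Bad pairs are rare.* Call $(x,t)\in\mathbb R^d\times\mathbb D$ *bad* if $\|x\|_p^p\le K$ and at least one of the following holds:

- $|\langle x,e(t)\rangle|>\epsilon$;
- $|\langle t,w_B\rangle_n|>\gamma$ for some $B\subseteq\Lambda(x)$.

Fix $x$. By (4) and (5), the fraction of $t$ for which $(x,t)$ is bad is at most
$$\frac K{\epsilon^pd}+2^{m_0+1}e^{-\gamma^2n/4}.$$
For some $c'>0$ and all large $n$, this is at most $e^{-c'n}$.

Let $b$ be the probability that $(X,s)$ is bad. Under the product of the marginals, the same event has probability $b_0\le e^{-c'n}$. Data processing for KL divergence gives
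$$I(X;s)\ge b\log\frac b{b_0}+(1-b)\log\frac{1-b}{1-b_0}\ge bc'n-\log2.$$
Take $c=c'\delta/2$. Then $b\le\delta$ for all large $n$.

*The score.* Let $G$ be the event that $\|X\|_p^p\le K$ and $(X,s)$ is not bad. By Markov's inequality, $\mathbb P(G)\ge1-2\delta$.

The vectors $X$ and $Y$ differ only in the coordinate of $e(s)$. On $G$, that coordinate of $X$ has magnitude at most $\epsilon$. Hence $\pm s\notin\Lambda(X)$ and $\Lambda(Y)=\Lambda(X)\cup\{s\}$. Moreover, $s$ is free in $\Lambda(Y)$, and $|\Lambda(Y)|\le m_0+1$. Lemma 12 and Proposition 3 show that on $G$,
$$\langle s,g_\gamma(\Lambda(Y))\rangle_n\ge2\varphi(|\Lambda(X)|)-\delta.$$
Off $G$, the score is at least $-1\ge2\varphi(|\Lambda(X)|)-2$. Jensen's inequality and (5) now give
$$\mathbb E\langle s,g_\gamma(\Lambda(Y))\rangle_n\ge2\varphi(\mathbb E|\Lambda(X)|)-5\delta\ge2\varphi(V)-7\delta=2\eta+\delta.$$
This violates (2). ∎

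### Proof of Theorem 9

Fix an integer $m\ge1$ and put $\tau=1/(2\sqrt m)$. For a finite multiset $L$ of elements of $\mathbb D$, let $h(L)$ be the unique minimizer over $[-1,1]^n$ of
$$Q_L(u)=\langle u,u\rangle_n+\sum_{t\in L}\big(\tau-\langle u,t\rangle_n\big)^2.$$
Write $L+s$ for $L$ with one copy of $s$ added.

**Lemma 13.** *If $n\ge20m$, then every fixed $L$ with $|L|\le m$ satisfies*
$$\mathbb E\langle s,h(L+s)\rangle_n\ge\frac1{10\sqrt m}.$$

*Proof.* Let $u=h(L)$ and $u'=h(L+s)$. The function $\alpha\mapsto Q_L(\alpha u)$ on $[0,1]$ is minimized at $1$, so its derivative there is nonpositive. Therefore
$$\langle u,u\rangle_n\le\sum_{t\in L}\langle u,t\rangle_n\big(\tau-\langle u,t\rangle_n\big)\le\frac{m\tau^2}4=\frac1{16}.\tag{6}$$
Let $J=\{i:|u_i|\le1/2\}$ and $\rho=|J|/n$. By (6), $\rho\ge3/4$.

Let $s_J$ agree with $s$ on $J$ and vanish elsewhere. The point $w=u+\frac\tau2s_J$ lies in the cube. Since $Q_{L+s}(u')\le Q_{L+s}(w)$ and $Q_L(u')\ge Q_L(u)$,
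$$\big(\tau-\langle u',s\rangle_n\big)^2\le Q_L(w)-Q_L(u)+\big(\tau-\langle w,s\rangle_n\big)^2.\tag{7}$$

Neither $u$ nor $J$ depends on $s$, so terms linear in $s$ have mean zero. By (3),
$$\mathbb E[Q_L(w)-Q_L(u)]=\frac{\tau^2}4\Big(\rho+\sum_{t\in L}\mathbb E\langle s_J,t\rangle_n^2\Big)\le\frac{\tau^2}4\Big(\rho+\frac{2m}n\Big).$$
Next, $\langle w,s\rangle_n=\langle u,s\rangle_n+\tau\rho/2$. By (3) and (6),
$$\mathbb E\big(\tau-\langle w,s\rangle_n\big)^2\le\tau^2\Big(1-\frac\rho2\Big)^2+\frac{m\tau^2}{2n}.$$
Substituting both bounds into (7) gives
$$\mathbb E\big(\tau-\langle u',s\rangle_n\big)^2\le\tau^2\Big(1-\frac{3\rho}4+\frac{\rho^2}4+\frac mn\Big)\le\tau^2\Big(\frac{37}{64}+\frac1{20}\Big)<\Big(\frac{4\tau}5\Big)^2.$$
Here we used that the polynomial in $\rho$ decreases on $[3/4,1]$. By Cauchy–Schwarz, $\mathbb E\langle u',s\rangle_n\ge\tau/5$. ∎

Now set $m=\lfloor(60\eta)^{-2}\rfloor\ge1$. Then $n\ge3600m$ and
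$$2\eta\le\frac1{30\sqrt m}.\tag{8}$$
For this proof, let $\Lambda(y)=\{t:\langle y,e(t)\rangle\ge1/2\}$. Its size is the number of coordinates of $y$ with magnitude at least $1/2$. Define $\bar h(L)=h(L)$ when $|L|\le m+1$, and $\bar h(L)=0$ otherwise.

The attack is $\bar h(\Lambda(Y))$. We compare it with the ideal attack $\bar h(\Lambda(X)+s)$. By independence and Lemma 13, the ideal attack has expected score at least
$$\frac{\mathbb P(|\Lambda(X)|\le m)}{10\sqrt m}.$$
If neither $s$ nor $-s$ belongs to $\Lambda(X)$, the two attacks coincide. If $|\Lambda(X)|\ge m+3$, both return zero. They therefore differ with probability at most $(m+2)/d$, and their scores always differ by at most $2$.

Since $d\ge2^{1800m-1}$, we have $2(m+2)/d\le1/(100\sqrt m)$. If $\mathbb P(|\Lambda(X)|\le m)\ge1/2$, the actual attack thus has expected score at least
$$\frac1{20\sqrt m}-\frac1{100\sqrt m}=\frac1{25\sqrt m}.$$
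This contradicts (2) and (8). Hence, with probability at least $1/2$, we have $|\Lambda(X)|\ge m+1\ge(60\eta)^{-2}$. ∎

### Proof of Theorem 10

Write $p=p_E$. We use the following form of the Maurey–Pisier theorem (Maurey and Pisier, 1976; Krivine, 1976). If $E$ is infinite-dimensional, then for every $d$ there is a linear map $U:\mathbb R^d\to E$ with
$$\tfrac12\|x\|_p\le\|Ux\|\le\|x\|_p\qquad(x\in\mathbb R^d).$$
Take an even $n\ge\eta^{-2}$ and let $\theta=Ue(s)$. Then $\mathbb E\theta=0$ and $\sigma_M\le1$.

For $y\in E$, let $R(y)$ be the lexicographically least minimizer of $\|y-Ux\|$ over $x\in\mathbb R^d$. The set of minimizers is nonempty, compact and upper semicontinuous in $y$, so $R$ is well defined and Borel. Lexicographic order is translation invariant, which gives
$$R(y+Ux)=R(y)+x.$$
Comparison with $x=0$ gives $\|UR(y)\|\le2\|y\|$, and so $\|R(y)\|_p\le4\|y\|$.

Let $X$ be any $\eta$-noise in $E$. By (1), the post-processed release
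$$R(\theta+X)=e(s)+R(X)$$
is $\eta$-MIP. Thus $R(X)$ is an $\eta$-noise for the one-hot instance. By Theorem 9, $\|X\|\ge\frac18(60\eta)^{-2/p}$ with probability at least $1/2$. This proves the lower bound.

For every $q$ with $T_q(E)<\infty$, Theorem 5 gives $N_{E,M}(\eta)\le T_q(E)\eta^{-2/q}$. Such $q$ can be chosen equal or arbitrarily close to $p_E$, which proves the remaining claims. ∎

### Proof of Theorem 11

*The instance.* Set
$$m=\lfloor(60\eta)^{-2}\rfloor,\qquad n=20m,\qquad N=|\mathbb D|/2,\qquad\mu=10^{-4}m^{-3/2}.$$
In this proof, $e(t)$ denotes the one-hot encoding in $\mathbb R^N$. Let $d=\lceil3n/\mu^2\rceil=O(m^4)$, and draw $w_1,\dots,w_N$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. By Hoeffding's inequality, the probability that some distinct pair has $|\langle w_j,w_l\rangle|>\mu$ is at most
$$N^2e^{-d\mu^2/2}\le4^ne^{-3n/2}<1.$$
Fix a choice with no such pair, and let $W$ be the matrix with these columns. On the range of $W$, define the norm
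$$\|y\|=\min\{\|x\|_1:Wx=y\}.$$
The instance is $\theta=We(s)$. It has mean zero and norm at most $1$.

*The attack.* Let $X$ be an $\eta$-noise and let $Y=\theta+X$. Independently draw $b$ uniformly from $[1/3,2/3]$ and $r$ uniformly from $[m/12,m/6]$. Define
$$\Lambda(y)=\{t\in\mathbb D:\langle y,We(t)\rangle\ge b\}.$$
With $h$ as in Lemma 13, the actual and ideal attacks are, respectively,
$$h(\Lambda(Y))\,\mathbf 1\{\|Y\|\le r\}\qquad\text{and}\qquad h(\Lambda(X)+s)\,\mathbf 1\{\|X\|\le r\}.$$
The norms of $X$ and $Y$ differ by at most $1$, so the two indicators differ with probability at most $12/m$.

*Comparing the lists.* Condition on a value of $X$ with $\|X\|\le m/6$, and write $X=Wx$ with $\|x\|_1\le m/6$. The set $H=\{j:|x_j|\ge1/6\}$ has at most $m$ elements. For $j\notin H$,
$$|\langle X,w_j\rangle|<\frac16+\frac{\mu m}6\le\frac13-\mu.\tag{9}$$
In particular, $|\Lambda(X)|\le m$.

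Let $j_0$ be the coordinate of $e(s)$. It belongs to $H$ with probability at most $m/N$. Suppose that it does not. There are three kinds of coordinates.

- For $j=j_0$, (9) gives $|\langle X,\theta\rangle|<1/3$ and $\langle Y,\theta\rangle>2/3$. This coordinate contributes nothing to $\Lambda(X)$ and exactly $s$ to $\Lambda(Y)$.
- For $j\notin H\cup\{j_0\}$, adding $\theta$ changes the inner product with $w_j$ by at most $\mu$. By (9), this coordinate contributes to neither list.
- For $j\in H$, each of the two associated candidates crosses the random threshold $b$ with probability at most $3\mu$.

Thus $\Lambda(Y)=\Lambda(X)+s$ except with conditional probability at most $m/N+6m\mu$.

*The score.* The expected scores of the two attacks differ by at most
$$2\Big(\frac{12}m+\frac mN+6m\mu\Big)\le\frac1{100\sqrt m},$$
where the inequality holds for all sufficiently large $m$. The triple $(X,b,r)$ is independent of $s$, so Lemma 13 shows that the ideal attack has expected score at least
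$$\frac{\mathbb P(\|X\|\le m/12)}{10\sqrt m}.$$
If $\mathbb P(\|X\|\le m/12)\ge1/2$, the actual attack has expected score at least $1/(25\sqrt m)$. This contradicts (2) and (8). Hence $\|X\|>m/12=\Omega(\eta^{-2})$ with probability at least $1/2$. ∎
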